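# Guaranteed Decrease for Finite-Sum Minimization: A Sharp Threshold in the Number of Line Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the cost of minimizing an average of $n$ smooth convex functions when the objective must never increase along the iterates. A method may evaluate component gradients at its iterates, may use $B$ exact line or subspace searches, and may violate monotonicity with probability at most $\delta$. Let $K=LR^2/\varepsilon$, where $L$ is the smoothness constant, $R$ is the radius of the initial sublevel set and $\varepsilon$ is the accuracy. For $K\ge n\log^2(2n)$, we prove that the optimal number of component gradients is
$$\Theta\big(K\min\{n,\log(1/\delta)\}\big)\ \text{ if }B\le c\sqrt K,\qquad \Theta\big(\sqrt{nK}\big)\ \text{ if }B\ge C\sqrt K .$$
Below the threshold, searches give at most a constant-factor speed-up, and a method that decreases with certainty is no faster than full gradient descent. Above it, certain decrease is compatible with the optimal accelerated rate. The lower bound is already nontrivial for a single function. We also show that searches which reveal every objective value on their subspace give no speed-up while $B\le cK^{1/3}$.

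## 1 Introduction

Variance reduced methods such as SAG [16], SVRG [7], SAGA [3] and SARAH [14] combine the cheap iterations of stochastic gradient descent with the convergence rate of full gradient descent. Up to logarithms, they reduce the cost of a smooth convex finite sum from $nK$ to $n+K$ component gradients. Accelerated variants such as Katyusha [1] and Varag [8] need only $n+\sqrt{nK}$, which is optimal [18].

These gains give up a basic property of gradient descent: a step may now increase the objective. Shang, Liu, Cheng, Ng and Yoshida [17] proposed a repair. They rescale the iterate by a scalar $\theta$, obtained from an exact one-dimensional minimization involving the full objective. Since this search is expensive, they apply it in only a small fraction of the iterations. Their decrease inequality covers the rescaling step, but not the stochastic step or the momentum step. This leaves three questions. Can every step be guaranteed to decrease? How many searches does that take? Can the searches beat Katyusha?

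We answer these questions for smooth convex finite sums. Write $b=\min\{n,\ln(1/\delta)\}$. Our contributions are as follows.

- We prove that with at most $c\sqrt K$ exact searches, every method that is monotone with probability $1-\delta$ needs $\Omega(n+bK)$ component gradients. This is our main result. It allows arbitrary randomization, memory and update rules, and searches over subspaces of any fixed dimension.
- We give a method without searches that has sufficient decrease at every step, with probability $1-\delta$, and uses $O(n\log K+bK)$ gradients.
- We give a method with $O(\sqrt K)$ line searches that is always monotone and uses $O(n\log K+\sqrt{nK})$ gradients. We also show that $\Omega(n+\sqrt{nK})$ gradients remain necessary with any number of searches.
- Finally, we consider searches that reveal the whole restriction of the objective to their subspace. These include backtracking. The bound $\Omega(n+bK)$ still holds for $B\le cK^{1/3}$.

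## 2 Preliminary and Related Work

We study the problem
$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where the $f_i$ are smooth and convex. Given a snapshot $\tilde x$, SVRG estimates $\nabla F(x)$ by
$$\nabla f_i(x)-\nabla f_i(\tilde x)+\nabla F(\tilde x),\tag{2}$$
where $i$ is uniform. SARAH instead updates an estimate $v$ when the iterate moves from $x$ to $x^+$:
$$v^+=v+\nabla f_i(x^+)-\nabla f_i(x).\tag{3}$$
The sufficient decrease step of [17] solves
$$\min_{\theta\in\mathbb R}\ F(\theta x)+\frac{\zeta(1-\theta)^2}{2}\|\nabla f_i(x)-\nabla f_i(\tilde x)\|^2 .\tag{4}$$
This is a penalized exact search on a line through the current iterate.

For a single function, there are two standard ways to combine acceleration with monotonicity. The first keeps a monotone record while taking gradients at other points, where the objective may be larger [2, 9]. The second performs a line or subspace search in every iteration [4, 13], an idea that goes back to Nemirovski. Our main theorem shows that the second approach cannot be run with asymptotically fewer searches. It gives a quantitative form of Nesterov's remark that insisting on decrease can be too expensive [12, Section 2.2].

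The classical lower bounds [11, 5, 18] do not restrict the trajectory, so they cannot exceed the accelerated rates. Stronger bounds are known when the form of the update is restricted, for example to gradient descent with predetermined steps [6]. We leave the update free and restrict only the objective values. We know of no earlier lower bound in terms of the number of searches or the confidence of decrease.

Several of our ingredients are known. Algorithm 1 uses the estimator and stopping test of SARAH+ [14], with a pathwise form of an inequality from that paper. Its concentration argument is that of Pinelis [15]; see [10] for general high-probability analyses of such estimators. Algorithm 2 combines the snapshot coupling and variance bound of Katyusha with the two searches of [13]. The reference function in our main lower bound is Nemirovski's maximum of shifted linear forms, smoothed and regularized as in [11, 5]. Theorem 4 adapts the random chains of [18]. The main new step is to show that, on the reference function, a search can enlarge the norm of a monotone trajectory only slightly. All the remaining growth of the norm must be paid for with gradients.

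## 3 Variance Reduced Methods with Guaranteed Decrease

In this section, we define the class of methods and present one algorithm for each side of the threshold.

### 3.1 Descent Methods and Searches

A method is a randomized procedure that knows $n,d,L,R,\varepsilon,\delta$ and a starting point $x_0$. It maintains a list of iterates $x_0,x_1,\dots$ through three operations.

- **Move.** It appends any point to the list.
- **Query.** It chooses an index $i$ and any listed point $x$, and receives $f_i(x)$ and $\nabla f_i(x)$.
- **Search.** It chooses an affine subspace $\mathcal A$ of dimension at most $p$ through the last iterate $x$, and a closed convex penalty $\varphi\ge0$ on $\mathcal A$ with $\varphi(x)=0$. A minimizer of $F+\varphi$ over $\mathcal A$ is appended to the list.

The method stops after finitely many operations and outputs its last iterate. Moves and computation are free. We write $T$ and $B$ for worst-case bounds on the numbers of queries and searches. Exact line search, exact subspace minimization and the rule (4) are all searches.

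**Definition 1.** Let $0\le\delta\le1/16$. A method is a *$\delta$-descent method* if both of the following hold on every admissible instance (see Section 4).

1. With probability at least $1-\delta$, we have $F(x_0)\ge F(x_1)\ge\cdots$.
2. With probability at least $2/3$, the output $x$ satisfies $F(x)-F^*\le\varepsilon$.

Gradients must be taken at listed points. Without this requirement, one could run any algorithm in the background and report only its record values.

### 3.2 Sufficient Decrease without Searches

The first algorithm trusts the estimate (3) only until its norm has halved. Until then, the estimation error is small compared with the estimate, with high probability.

**Algorithm 1.** Set $x=x_0$, $g=\varepsilon/R$ and $G_{\rm old}=\infty$. Repeat the following epoch.

1. Compute $v=\nabla F(x)$ and $G=\|v\|$. If $G\le g$ or $G>\frac58G_{\rm old}$, output $x$.
2. Set $\ell=\ln\frac{6G}{g\delta}$, $m=1024(\ell+1)$, $\eta=1/(mL)$ and $G_{\rm old}=G$.
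3. While $\|v\|>G/2$, and at most $\lfloor 8mLR/G\rfloor$ times:
   - move to $x^+=x-\eta v$;
   - draw $i$ uniformly, update $v$ by (3), and set $x=x^+$.

If $\ln(1/\delta)>n$, which includes $\delta=0$, Algorithm 1 instead takes $\lceil K\rceil$ full gradient steps with $\eta=1/L$.

### 3.3 Acceleration with Searches

The second algorithm changes its iterate only through searches. The first search is a rescaling as in (4), centered at an auxiliary point $w_t$ rather than at the origin. The points $w_t$ and $z_t$ are never queried.

**Algorithm 2 (one stage).** The inputs are $y_0$, a step size $\alpha$ and a length $N$. Set $z_0=y_0$, $\beta=\lceil\sqrt n\rceil$ and $\gamma=2\alpha L/\beta$. For $t=1,\dots,N$:

1. If $\beta$ divides $t-1$, set $\tilde x=y_{t-1}$ and compute $\nabla F(\tilde x)$.
2. Set $w_t=(z_{t-1}+\gamma\tilde x)/(1+\gamma)$.
3. Let $x_t$ minimize $F$ over $\{w_t+\theta(y_{t-1}-w_t):\theta\in\mathbb R\}$.
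4. Let $g_t$ be the average of $\beta$ independent copies of (2) at $x_t$.
5. Let $y_t$ minimize $F$ over $x_t+\mathbb Rg_t$, and set $z_t=z_{t-1}-\alpha g_t$.

The stage outputs $y_N$, which starts the next stage.

## 4 Complexity Guarantees

An instance is *admissible* if it satisfies the following two assumptions.

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** $F$ has a minimizer $x^*$, and $\|x-x^*\|\le R$ whenever $F(x)\le F(x_0)$.

Throughout, $K=LR^2/\varepsilon\ge4$ and $b=\min\{n,\ln(1/\delta)\}$, with $b=n$ when $\delta=0$. The letters $c,C$ denote positive absolute constants. All proofs are in the Supplementary Materials.

### 4.1 Upper Bounds

**Theorem 1.** *Algorithm 1 makes no searches and $O(n\log K+bK)$ queries. With probability at least $1-\delta$, its output has error at most $\varepsilon$ and every step satisfies*
$$F(x^+)\le F(x)-\frac1{2\eta}\|x^+-x\|^2.\tag{5}$$

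**Theorem 2.** *Run the stages $s=0,\dots,\lceil\log_2(3K)\rceil-1$ of Algorithm 2 with $\alpha=\sqrt{2^s/6}/L$ and $N=\lceil2\sqrt{6\cdot2^s}\rceil$. The objective never increases, and the expected final error is at most $\varepsilon/3$. This is a $0$-descent method with $O(\sqrt K)$ line searches and $O(n\log K+\sqrt{nK})$ queries.*

Both algorithms converge linearly in the strongly convex (SC) case.

**Corollary 1 (SC).** *Let $F$ be $\mu$-strongly convex with $F(x_0)-F^*\le\Delta$ and $\Delta>\varepsilon$. Put $\kappa=L/\mu$ and $J=\lceil\log_2(\Delta/\varepsilon)\rceil$.*

1. *Restarting Algorithm 1 gives the guarantee of Theorem 1 with $O\big((n\log(2\kappa)+\kappa\min\{n,\ln(J/\delta)\})J\big)$ queries.*
2. *Algorithm 2 reaches expected error $\varepsilon$ monotonically with $O(\sqrt\kappa J)$ line searches and $O((n+\sqrt{n\kappa})J)$ queries.*

### 4.2 Lower Bounds

As usual for dimension-free bounds, the dimension must be large. In this subsection we assume
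$$d\ge CK^3(T+pB+K).\tag{6}$$

**Theorem 3.** *Every $\delta$-descent method with $B\le c\sqrt K$ has*
$$T\ge c\,(n+bK).$$

The idea of the proof is as follows. On a reference instance, an accurate method must reach a sphere of radius about $k^{3/2}$, where $k\approx\sqrt K$. Monotonicity prevents a search from extending the radius reached so far by more than $O(\sqrt k)$. Most of the way must therefore be covered by moves. At any radius not yet reached, half of the components could contain a radial wall. To avoid an increase, the method must advance in about $k^2$ short stretches and test about $b$ components in each.

**Theorem 4.** *Every $\delta$-descent method has $T\ge c\,(n+\sqrt{nK})$, whatever the value of $B$.*

A search in Section 3.1 returns only a minimizer. A backtracking search also sees the values at rejected trial points. To cover all such procedures, call a search *transparent* if it appends nothing and instead reveals the entire restriction of $F$ to $\mathcal A$. An ordinary search is then a transparent search followed by a move.

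**Theorem 5.** *Every $\delta$-descent method with $B\le cK^{1/3}$ transparent searches has $T\ge c\,(n+bK)$. Theorem 4 also holds for transparent searches.*

The hard instances in Theorems 3–5 have strongly convex components, condition number at most $K/4$, and initial error at most $2\varepsilon$. Hence the same bounds, with $\kappa$ in place of $K$, apply to halving the error of an SC problem.

### 4.3 The Threshold

Fix $p\ge1$. Let $T^*(B,\delta)$ be the smallest query budget for which a $\delta$-descent method with $B$ ordinary searches exists in every dimension. If $K\ge n\log^2(2n)$, then $n\log K=O(\sqrt{nK})$. Theorems 1–4 therefore give the following.

**Corollary 2.** *If $K\ge n\log^2(2n)$, then*
$$T^*(B,\delta)=\begin{cases}\Theta\big(K\min\{n,\ln(1/\delta)\}\big),&B\le c\sqrt K,\\[2pt] \Theta\big(\sqrt{nK}\big),&B\ge C\sqrt K.\end{cases}$$

For smaller $K$, the upper and lower bounds still match up to the additive term $n\log K$. We note three consequences.

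- For $\delta=0$ and $B\le c\sqrt K$, full gradient descent is optimal. Variance reduction gives nothing in this regime.
- A method that searches once per $q$ queries needs $\Omega(\min\{q\sqrt K,\,bK\})$ queries. When $K/n$ is large, one search per $\Theta(\sqrt n)$ queries is thus necessary and sufficient for the optimal rate.
- For $n=1$, changing the number of searches by a constant factor changes the gradient complexity from $\Theta(K)$ to $\Theta(\sqrt K)$.

## 5 Conclusion & Future Work

We have determined the cost of guaranteed decrease on both sides of a threshold of order $\sqrt K$ in the number of exact searches. Below it, acceleration is impossible, and the cost grows linearly in $\log(1/\delta)$ until it reaches that of gradient descent. Above it, certain decrease costs no extra gradients, up to constants. No number of searches improves on the $\sqrt{nK}$ rate of Katyusha.

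Three questions remain open. For transparent searches, we do not know the complexity when $B$ lies between $K^{1/3}$ and $K^{1/2}$. In the SC case, our lower bounds concern one halving of the error and do not show that the factor $J$ in Corollary 1 is necessary. Finally, the lower bounds apply a fortiori to composite problems, but we have not extended the algorithms to non-smooth regularizers.

---

# Supplementary Materials

## Notations

The norm $\|\cdot\|$ is Euclidean, $t_+=\max\{t,0\}$, and $P_W$ is the orthogonal projection onto a subspace $W$. The length of an interval $I$ is $|I|$. We write $\mathbb E_t$ for expectation over the indices drawn in step $t$, given the past. A convex $L$-smooth function $f$ satisfies [12, Theorem 2.1.5]
$$\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle,\tag{7}$$
$$\|\nabla f(x)-\nabla f(y)\|^2\le2L\big[f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big].\tag{8}$$

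## Appendix A: Proof of Theorem 1

We first bound the estimation error in one epoch. Let $x_t,v_t$ be the values after $t$ inner steps, and put $e_t=v_t-\nabla F(x_t)$.

**Lemma 1.** *Given the start of an epoch, with probability at least $1-2e^{-\ell}$ we have $\|e_t\|\le G/8$ for every $t$ reached in that epoch.*

*Proof.* Let $h_t=v_{t+1}-v_t$. Smoothness gives $\|h_t\|\le\|v_t\|/m$, and (7) gives $\langle h_t,v_t\rangle\le-m\|h_t\|^2$. Hence
$$\|v_{t+1}\|^2\le\|v_t\|^2-m\|h_t\|^2 .$$
On every sample path, the variables $Z_t=m^2\|h_t\|^2/G^2$ therefore lie in $[0,1]$ and have sum at most $m$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{s<t}(\frac12\mathbb E_sZ_s-Z_s)$ is a supermartingale. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\ell}$,
$$V_t:=\sum_{s<t}\mathbb E_s\|h_s\|^2\le\frac{2(m+\ell)G^2}{m^2}\le\frac{4G^2}m\quad\text{for all }t .$$

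The Hessian of $y\mapsto\cosh\|y\|$ is at most $\cosh\|y\|$ times the identity. If $\mathbb E\xi=0$ and $\|\xi\|\le1$, Taylor's formula and $\int_0^1(1-s)e^sds\le1$ thus give
$$\mathbb E\cosh\|y+\xi\|\le\cosh\|y\|\,(1+\mathbb E\|\xi\|^2).$$
Take $\lambda=m/(64G)$. We have $e_0=0$, $e_{t+1}-e_t=h_t-\mathbb E_th_t$, and $\lambda\|e_{t+1}-e_t\|\le1$. So $\cosh(\lambda\|e_t\|)e^{-\lambda^2V_t}$ is a supermartingale starting at $1$. With probability at least $1-e^{-\ell}$ it never exceeds $e^\ell$. On both events,
$$\|e_t\|\le\frac{\ell+\ln2}\lambda+\lambda V_t\le\frac G{16}+\frac G{16}.\qquad\square$$

**Proof of Theorem 1.** If $\ln(1/\delta)>n$, the claim is the standard bound for gradient descent. Assume otherwise.

Let $G_s$ be the value of $G$ in the $s$-th executed epoch. On every run, $g<G_s\le LR=Kg$ and $G_{s+1}\le\frac58G_s$. There are therefore $O(\log K)$ epochs. The total number of inner steps is at most
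$$CK\sum_s\frac g{G_s}\Big(1+\ln\frac{6G_s}{g\delta}\Big)=O\big(K\ln(1/\delta)\big).$$
This proves the query bound.

On every run, the conditional failure probabilities in Lemma 1 sum to at most $\sum_s\delta g/(3G_s)\le8\delta/9$. So with probability at least $1-\delta$ no epoch fails. Assume this.

Whenever $\|v_t\|>G/2$, we have $\|e_t\|\le\|v_t\|/4$. Smoothness then gives
$$F(x_t-\eta v_t)\le F(x_t)-\frac{3\eta}4\|v_t\|^2+\frac{L\eta^2}2\|v_t\|^2\le F(x_t)-\frac\eta2\|v_t\|^2 ,$$
which is (5). Each such step lowers $F$ by more than $\eta G^2/8$.

By convexity and Assumption 2, the error at the start of the epoch is at most $GR$. Suppose the inner loop reached its cap with $\|v_t\|>G/2$. Then one further step would bring the total decrease above $GR$, which is impossible. The loop therefore ends with $\|v_t\|\le G/2$, and so $\|\nabla F(x_t)\|\le5G/8$. Consequently the algorithm stops only when $G\le g$. Its error is then at most $gR=\varepsilon$. $\square$

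## Appendix B: Proofs of Theorem 2 and Corollary 1

**Lemma 2.** *One stage of Algorithm 2 is monotone and satisfies*
$$N\,\mathbb E[F(y_N)-F^*]\le\frac{\|y_0-x^*\|^2}{2\alpha}+3\alpha L\,[F(y_0)-F^*].\tag{9}$$

*Proof.* Each search line contains the preceding iterate, so the stage is monotone. Put
$$D_t=F(\tilde x)-F(x_t)-\langle\nabla F(x_t),\tilde x-x_t\rangle,\qquad\sigma_t^2=\mathbb E_t\|g_t-\nabla F(x_t)\|^2 .$$
By (8), $\sigma_t^2\le2LD_t/\beta$. Equivalently, $\alpha\sigma_t^2\le\gamma D_t$.

The first search gives $\langle\nabla F(x_t),w_t-x_t\rangle=0$, that is,
$$\langle\nabla F(x_t),x_t-z_{t-1}\rangle=\gamma\langle\nabla F(x_t),\tilde x-x_t\rangle .$$
By convexity,
$$F(x_t)-F^*\le\langle\nabla F(x_t),z_{t-1}-x^*\rangle+\gamma\,[F(\tilde x)-F(x_t)-D_t].$$
The update of $z_t$ gives
$$\langle\nabla F(x_t),z_{t-1}-x^*\rangle=\frac{\|z_{t-1}-x^*\|^2-\mathbb E_t\|z_t-x^*\|^2}{2\alpha}+\frac\alpha2\mathbb E_t\|g_t\|^2 .$$
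The second search gives $F(y_t)\le F(x_t-g_t/L)$. By smoothness,
$$2L\,\mathbb E_t[F(x_t)-F(y_t)]\ge\|\nabla F(x_t)\|^2-\sigma_t^2=\mathbb E_t\|g_t\|^2-2\sigma_t^2 .$$
Combining the last three displays and using $\alpha\sigma_t^2\le\gamma D_t$, we obtain
$$F(x_t)-F^*\le\frac{\|z_{t-1}-x^*\|^2-\mathbb E_t\|z_t-x^*\|^2}{2\alpha}+\alpha L\,\mathbb E_t[F(x_t)-F(y_t)]+\gamma[F(\tilde x)-F(x_t)].$$

By monotonicity, $\sum_t[F(x_t)-F(y_t)]\le F(y_0)-F^*$. Each snapshot is used for at most $\beta$ steps, and $F(\tilde x)-F(x_t)$ is at most the total decrease over those steps. Hence $\sum_t[F(\tilde x)-F(x_t)]\le\beta[F(y_0)-F^*]$. Summing over $t$ and using $F(y_N)\le F(x_t)$ and $\gamma\beta=2\alpha L$ proves (9). $\square$

**Proof of Theorem 2.** By monotonicity, every stage starts within distance $R$ of $x^*$. The initial error is at most $LR^2$. If stage $s$ starts with expected error at most $2^{-s}LR^2$, then the expected right side of (9) is at most $LR^2\sqrt{6/2^s}$. The stage thus ends with expected error at most $2^{-s-1}LR^2$. The final expected error is at most $\varepsilon/3$, and Markov's inequality gives success probability at least $2/3$.

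A stage uses $2N$ searches and at most $2\beta N+n\lceil N/\beta\rceil$ queries. There are $O(\log K)$ stages, and their lengths sum to $O(\sqrt K)$. $\square$

**Proof of Corollary 1.** For part 1, run Algorithm 1 for $j=0,\dots,J-1$ with accuracy $\Delta/2^{j+1}$, squared radius $2\Delta/(2^j\mu)$ and confidence parameter $\delta/J$. Each run has $K=4\kappa$. Abort any run that exceeds its query bound, which can happen only after an earlier failure.

For part 2, take $\alpha=1/\sqrt{3\mu L}$ and $N=\lceil4\sqrt{3\kappa}\rceil$. Since $\|y_0-x^*\|^2\le2[F(y_0)-F^*]/\mu$, inequality (9) halves the expected error in each stage. $\square$

## Appendix C: Two Lemmas for the Lower Bounds

**Normalization.** Take $x_0=0$. Suppose that a family of instances has $\mu$-strongly convex, $(K\mu/4)$-smooth components and initial error at most $\Delta$. Rescale arguments and values so that $\mu=4\varepsilon/R^2$ and $\Delta=2\varepsilon$. Every member of the family is then admissible. We may therefore work in any units, with target error $\Delta/2$. In each proof, $\Delta$ is the exact initial error of the reference objective.

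Our objectives depend on $x$ only through $\|x\|$ and the products $\langle u_j,x\rangle$. Here $U=(u_1,\dots,u_k)$ is a uniformly random orthonormal family. In particular, $\Delta$ does not depend on $U$. The first lemma shows that searches cannot locate these vectors.

**Lemma 3.** *A player, whose random bits are independent of $U$, grows a subspace $W$ from $\{0\}$ in at most $M$ steps. In each step it either adds a vector of its choice, or opens an index $j$, sees $u_j$ and adds it. After each step it sees all the projections $P_Wu_j$. Suppose $d\ge M+100kM/\xi^2$. Then with probability at least $0.99$, at all times every unopened $j$ satisfies $\|P_Wu_j\|\le\xi$.*

*Proof.* Let $X=\sum_j\|P_Wu_j\|^2$. Adding a unit direction $e\perp W$ raises $X$ by $\sum_j\langle u_j,e\rangle^2\le1$. Each opened index contributes exactly $1$ to $X$. So the contribution of the unopened indices is at most the total increase $Y$ caused by the freely chosen vectors.

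Applying to $U$ an orthogonal map that fixes $W$ pointwise changes none of the player's observations. The conditional law of $U$ is therefore invariant under these maps. For a freely chosen direction $e\perp W$, the conditional mean of $\langle u_j,e\rangle^2$ is thus at most $1/(d-M)$. Hence $\mathbb EY\le kM/(d-M)\le\xi^2/100$, and Markov's inequality applies. $\square$

The player can simulate a method as follows. It adds to $W$ every queried point, a spanning set of every search subspace, and the output. The projections determine $F$ on $W$, so they determine the outcome of every search, ordinary or transparent. To return a gradient, the player opens the indices of those $u_j$ that appear in it with nonzero coefficient.

This takes $M\le T+(p+1)B+k+2$ steps. Below we always have $k^2\le K$, and we take $\xi=1/(32k^2)$. By (6), the following *hiding event* has probability at least $0.99$:
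$$|\langle u_j,x\rangle|\le\tfrac12\quad\text{at all times, for all unopened }j\text{ and all }x\in W\text{ with }\|x\|\le16k^2 .\tag{10}$$

The second lemma converts distance travelled into queries. Its data are a reference objective $F$ and a continuous progress function $\pi$ with $\pi(0)=0$, both of which may depend on $U$. We also fix a bounded interval $I\subset[0,\infty)$ and a number $E\ge F(0)-F^*$. Define
$$w=\frac{120E}{|I|},\qquad\omega(t)=\begin{cases}t_+^2/2,&t\le w,\\ wt-w^2/2,&t>w.\end{cases}$$
For each level $a\in I$, let $F_a$ be a function with the following two properties.

- **(W1)** Every instance whose components belong to $\{F,F_a\}$ is admissible.
- **(W2)** If $F(x)\le F(0)$, then $F_a(x)=F(x)+\omega(\pi(x)-a)$. If also $\pi(x)\le a$, then $\nabla F_a(x)=\nabla F(x)$.

The *reference run* is the run on the instance $f_1=\dots=f_n=F$. In this run, let $\tau(a)$ be the first index $r$ with $\pi(x_r)>a+w$. Call $a$ *exposed* if some search made up to and including the creation of $x_{\tau(a)}$ would have a different outcome on an instance with components in $\{F,F_a\}$.

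**Lemma 4.** *Consider a $\delta$-descent method. Suppose that with probability at least $1/2$ its reference run is monotone, contains an iterate with $\pi>\sup I+w$, and has all its exposed levels in a set of measure at most $|I|/10$. Then*
$$T>\frac{b\,|I|^2}{4800E}.$$

*Proof.* Suppose instead that $T\le b|I|/(40w)$, and fix a run with the three stated properties. Put $\rho_r=\max_{s\le r}\pi(x_s)$. Let $\nu$ be the measure that places mass $F(x_{r-1})-F(x_r)$ at $\rho_r$ for each $r\ge1$. Its total mass is at most $E$. We discard three sets of levels.

First, discard the exposed levels.

Second, discard $a$ if $\nu([a,a'])>\frac w4(a'-a)$ for some $a'>a$. By the Hardy–Littlewood maximal inequality with constant $3$, these levels have measure at most $12E/w=|I|/10$.

Third, let $Q(a)$ count the queries made at points with $\pi\in(a,a+w]$, and discard $a$ if $Q(a)>b/4$. Since $\int Q\le wT$, these levels have measure at most $4wT/b\le|I|/10$.

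At least seven tenths of $I$ remain. Fix a remaining level $a$. Let $\sigma\ge1$ be the first index with $\pi(x_\sigma)>a$, and put $\tau=\tau(a)$ and $a'=\pi(x_\tau)$. We have $\rho_r\in[a,a']$ for $\sigma\le r\le\tau$. Since $a'-a>w$,
$$F(x_{\sigma-1})-F(x_\tau)\le\nu([a,a'])\le\frac w4(a'-a)<\frac12\,\omega(a'-a).\tag{11}$$

Draw a uniform subset $S\subset\{1,\dots,n\}$ of size $\lceil n/2\rceil$. Replace $f_i$ by $F_a$ for $i\in S$, and call the resulting objective $\tilde F$. The queries counted by $Q(a)$ involve at most $b/4\le n/4$ indices. The set $S$ misses all of them with probability at least
$$\prod_{0\le i<Q(a)}\frac{\lfloor n/2\rfloor-i}{n-i}\ge4^{-b/4}.$$

In that case, the run on the modified instance with the same random bits agrees with the reference run through the creation of $x_\tau$. Indeed, queries at points with $\pi\le a$ have the same answers by (W2). The other queries concern unchanged components. The searches agree because $a$ is not exposed. By (W2) and (11),
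$$\tilde F(x_\tau)\ge F(x_\tau)+\tfrac12\omega(a'-a)>F(x_{\sigma-1})=\tilde F(x_{\sigma-1}),$$
so the modified run is not monotone.

Now draw $a$ uniformly from $I$, independently of $U$, $S$ and the random bits. Monotonicity fails with probability at least $0.35\cdot4^{-b/4}$. This number is positive and at least $0.35\sqrt\delta$, so it exceeds $\delta$ for $\delta\le1/16$. Some fixed choice of $(U,a,S)$ then violates Definition 1, and it is admissible by (W1). $\square$

## Appendix D: Proof of Theorem 3

Theorem 4, proved independently in Appendix E, gives $T\ge cn$. It therefore suffices to prove $T\ge cbK$. Since $b\le n$, we may also assume that $K$ exceeds any fixed constant. Put
$$k=\lfloor\sqrt{K/12}\rfloor\ge500,\qquad D=k^{3/2},$$
and assume $B\le k/40000$.

**The reference objective.** Let $\Lambda$ be the probability simplex in $\mathbb R^k$. Define
$$q(x)=\min_{j\le k}\big(j+\langle u_j,x\rangle\big),\qquad H(x)=\max_{\lambda\in\Lambda}\Big\{-\sum_j\lambda_j\big(j+\langle u_j,x\rangle\big)-\tfrac12\|\lambda\|^2\Big\},$$
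$$F(x)=H(x)+\frac{\|x\|^2}{2k^2}.$$
The function $H$ is convex and $1$-smooth, with $\nabla H(x)=-\sum_j\lambda_j(x)u_j$, where $\lambda(x)$ is the maximizer. Also
$$-q-\tfrac12\le H\le-q.\tag{12}$$
The maximizer has the form $\lambda_j=(t-j-\langle u_j,x\rangle)_+$ for a scalar $t$. Its entries are at most $1$, so $t\le q(x)+1$. Therefore
$$\lambda_j(x)>0\ \Longrightarrow\ j+\langle u_j,x\rangle<q(x)+1.\tag{13}$$

Bounding the minimum by the average gives $q(x)\le(k+1)/2+\|x\|/\sqrt k$. With $t=\|x\|/D$, this yields
$$F(x)\ge-1+\frac k2(t^2-2t-1).$$
Since $F(0)\le-1$, we have $F(0)-F^*\le k$, and the initial sublevel set lies in the ball of radius $3D$.

At the point $\sum_j(k-j)u_j$, we have $q=k$ and the squared norm is at most $k^3/3$. Hence $F^*\le-5k/6$. A point that halves the error thus has $F\le-\frac12-\frac{5k}{12}$, and so $q\ge5k/12$ by (12). Moreover,
$$q(x)\ge\frac{5k}{12}\ \Longrightarrow\ \|x\|^2\ge\sum_j\Big(\frac{5k}{12}-j\Big)_+^2\ge\frac13\Big(\frac k3\Big)^3=\Big(\frac D9\Big)^2.\tag{14}$$

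**The walls.** We apply Lemma 4 with
$$\pi(x)=\|x\|,\qquad I=[D/20,D/10],\qquad E=k,\qquad F_a(x)=F(x)+\omega(\|x\|-a).$$
Then $w=2400/\sqrt k$, so $w\le20\sqrt k$ and $D/10+w<D/9$.

The added term is the Moreau envelope of $w$ times the distance to a ball. It is convex, $1$-smooth, nonnegative, and zero at the origin. All components thus have condition number at most $2k^2+1\le K/4$, and the initial error does not increase. Properties (W1) and (W2) follow.

With probability at least $\frac23-\frac1{16}-0.01>\frac12$, the reference run is monotone, halves the error and satisfies (10). Fix such a run. By (14), it contains an iterate of norm greater than $\sup I+w$. It remains to bound the exposed levels.

**A search enlarges the radius only slightly.** Suppose that a search creates $x_r$ while $\rho_{r-1}=\max_{s<r}\|x_s\|<D/9$. Let $\bar q=\max_{s<r}q(x_s)$. Then $1\le\bar q<5k/12$ by (14).

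An index $j$ opened before this search was opened by a query at some $x_s$ with $s<r$. Just before it was opened, (10) gave $|\langle u_j,x_s\rangle|\le1$. By (13), $j<\bar q+2$. Hence the index $j=\lceil\bar q+2\rceil\le k$ is unopened during the search. Since $x_r\in W$, another use of (10) gives
$$q(x_r)\le j+1\le\bar q+4.$$
Choose $s<r$ with $q(x_s)=\bar q$. Monotonicity and (12) give
$$-\bar q-\frac92+\frac{\|x_r\|^2}{2k^2}\le F(x_r)\le F(x_s)\le-\bar q+\frac{\rho_{r-1}^2}{2k^2}.$$
Therefore
$$\|x_r\|^2\le\rho_{r-1}^2+9k^2.\tag{15}$$

**The exposed levels.** Suppose that a search returns $x_r$ with $\|x_r\|\le a$. Every modified objective is at least $F$ and equals $F$ at $x_r$. So $x_r$ remains the unique solution of the search problem.

The search can therefore expose $a\in I$ only if
$$\rho_{r-1}-w\le a<\|x_r\|.$$
If such a level exists, then $\rho_{r-1}<D/9$ and $\|x_r\|>D/20$. By (15),
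$$\|x_r\|-\rho_{r-1}\le\frac{9k^2}{\|x_r\|}\le180\sqrt k .$$
The levels exposed by one search thus lie in an interval of length at most $200\sqrt k$. The total length is at most $200\sqrt k\,B\le D/200=|I|/10$.

Lemma 4 now gives
$$T>\frac{b(D/20)^2}{4800k}\ge\frac{bk^2}{2\cdot10^6}\ge cbK.\qquad\square$$

## Appendix E: Proof of Theorem 4

We allow transparent searches. Put $k=\max\{1,\lfloor\sqrt{K/(132n)}\rfloor\}$ and $\mu=1/(8k^2n)$. Define the links
$$\psi_1(x)=-\langle u_1,x\rangle,\qquad\psi_j(x)=\tfrac12\big(\langle u_{j-1}-u_j,x\rangle-1\big)_+^2\quad(2\le j\le k).$$
Draw $i_1,\dots,i_k$ independently and uniformly from $\{1,\dots,n\}$, and set
$$f_i(x)=\frac\mu2\|x\|^2+\sum_{j:\,i_j=i}\psi_j(x).$$
Any sum of links is $4$-smooth. The condition number is thus at most $32k^2n+1\le K/4$ when $k\ge2$, and it equals $1$ when $k=1$. The objective satisfies
$$nF(x)=\frac{\|x\|^2}{16k^2}+\sum_j\psi_j(x),$$
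so it does not depend on the indices $i_j$.

We have $F(0)=0$, and $F(x)\le0$ implies $\|x\|\le16k^2$. At the point $8k\sum_ju_j$ we have $nF=-4k$. Using $\frac12t_+^2\ge t-\frac12$ and telescoping, we also have
$$nF(x)\ge-\langle u_k,x\rangle-\tfrac32(k-1).$$
Hence no point with $\langle u_k,x\rangle\le\frac12$ halves the error.

Consider the following simulated oracle, which keeps a counter $t$ starting at $0$. On a query $(i,x)$ with $t<k$ and $i=i_{t+1}$, it opens index $t+1$ and increments $t$. It answers every query using only the links $j\le t$. It answers searches using the true $F$. The player of Lemma 3 can run this simulation, stopping it if a budget is exceeded.

On the event (10), all links whose two indices are unopened vanish near any queried point of norm at most $16k^2$. The simulated answers at such points are therefore correct. So if the real run is monotone and (10) holds for the simulation, the two runs coincide. The output can then halve the error only if $t$ has reached $k$.

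In the simulation, $i_{t+1}$ is uniform and independent of the past when the counter reaches $t$. Until this index is hit, the answers do not depend on it. The probability of hitting it within $n/100$ queries is therefore at most $1/100$. Call such an increment *fast*. The expected number of fast increments is at most $k/100$.

If the counter reaches $k$ within $nk/200$ queries, at least $k/2$ increments are fast. This has probability at most $0.02$. Thus $T\le nk/200$ would bound the success probability by $\delta+0.01+0.02<2/3$. Hence
$$T>nk/200\ge c(n+\sqrt{nK}).\qquad\square$$

## Appendix F: Proof of Theorem 5

The second claim was proved in Appendix E. As before, it remains to show $T\ge cbK$ for large $K$. A transparent search would see the walls of Appendix D at distant points. We therefore hide the walls behind another convex term.

**A smooth maximum.** Let $Z$ have mean $1$ and a smooth density supported in $[1/2,2]$. For $s,t\ge0$, put
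$$\mathsf M(s,t)=\mathbb E\max\{s,Zt\}.$$
This function is convex, nondecreasing and positively homogeneous. It is at least $s$, equals $s$ when $s\ge2t$, and equals $t$ when $t\ge2s$. Away from the origin it is smooth, with bounded gradient and with Hessian of norm at most $C/(s+t)$.

Let $A_1,A_2$ be nonnegative convex $3$-smooth functions. Then $\mathsf M(A_1,A_2)$ is convex and $C$-smooth. Indeed, $\|\nabla A_i\|^2\le6A_i$. Where $A_1+A_2>0$, the chain rule therefore bounds the local Lipschitz constant of the gradient by an absolute constant. On the remaining closed convex set, the gradient is zero and continuous.

**The reference objective.** Let $k=\lfloor(K/C_0)^{1/3}\rfloor\ge1000$ for a large absolute constant $C_0$. Put $D=k^{3/2}$ and assume $B\le k/420$. We use $k+1$ random orthonormal vectors $u_0,\dots,u_k$, with $u_0$ opened at the start. Define
$$\pi(x)=\langle u_0,x\rangle,\qquad v_j(x)=\frac{\pi(x)}{\sqrt k}-j-\langle u_j,x\rangle\quad(1\le j\le k),$$
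$$A(x)=\frac12\sum_j(v_j(x)-1)_+^2+\frac12(\|x\|-2D)_+^2,$$
$$F(x)=\frac{\|x\|^2}{2D^2}-\frac{\pi(x)}D+\frac12\sum_jv_j(x)_+^2+A(x).$$
The Gram matrix of the vectors $\nabla v_j$ has norm $2$, so $A$ is $3$-smooth.

We have $F(0)=0$, and the first two terms of $F$ sum to at least $-1/2$. On $\{F\le0\}$, it follows that $\|x\|\le2D$ and all $v_j\le1$. Hence $A=0$ on this set.

At the point $\frac D2u_0+\sum_j(k/2-j)_+u_j$, all $v_j\le0$ and the squared norm is at most $7D^2/24$. Thus $F^*\le-1/3$. A point that halves the error must have $\pi\ge D/6$.

**The walls.** Take $I=[0,D/7]$ and $E=1/2$, so that $w=420/D$ and $D/7+w<D/6$. Set
$$F_a=F-A+\mathsf M\big(A,\omega(\pi-a)\big).$$
Both $F$ and $F_a$ are $D^{-2}$-strongly convex and $C$-smooth. Their condition number is at most $K/4$ if $C_0$ is large enough. Also $F_a\ge F$ and $F_a(0)=F(0)$, which gives (W1). Property (W2) holds because $A$ and its gradient vanish on $\{F\le0\}$.

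**The exposed levels.** With probability greater than $1/2$, the reference run is monotone, halves the error and satisfies (10). Fix such a run. Consider a search made when the largest value of $\pi$ among the iterates is $\rho$. Let $a\in I$ satisfy $a\ge\rho+5\sqrt k$. We claim that $F_a=F$ on the entire search subspace.

Put $P=\rho/\sqrt k\le k/7$. An index $j\ge1$ is opened only by a query at a point where $v_j>0$. By (10), this requires $j<P+1$. So the index $j=\lceil P+1\rceil\le k$ is unopened.

Let $x$ lie in the search subspace. If $\pi(x)\le a$, the claim is immediate. If $\pi(x)>a$ and $\|x\|\le5D$, then (10) and $\frac12t_+^2\ge t-\frac12$ give
$$A(x)\ge\frac{\pi(x)}{\sqrt k}-P-\frac92\ge\frac{\pi(x)-a}{\sqrt k}\ge2w(\pi(x)-a).$$
If $\pi(x)>a$ and $\|x\|>5D$, then
$$A(x)\ge\|x\|-2D-\tfrac12\ge\tfrac12\|x\|\ge2w(\pi(x)-a).$$
In both cases $A(x)\ge2\omega(\pi(x)-a)$, so $F_a(x)=F(x)$. This proves the claim.

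The search can therefore expose only levels in $[\rho-w,\rho+5\sqrt k]$. The total length of these intervals is at most $6\sqrt k\,B\le|I|/10$. Lemma 4 gives
$$T>\frac{b(D/7)^2}{2400}\ge cbk^3\ge c'bK.\qquad\square$$
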